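# A log²(1/ε) Lower Bound for Deterministic ADMM-Type Methods on Quadratic Programs with a Bounded Local Error-Bound Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex quadratic program, the alternating direction method of multipliers (ADMM) has a local linear rate governed by an error-bound constant $\tau$, which can be bounded in terms of the matrices alone. We show that no deterministic black-box method built on the two ADMM subproblems, with arbitrary scalar penalties, has a global linear rate depending only on $\tau$. Consider problems of unrestricted dimension whose primal and dual solutions have norm at most one. For $\tau\ge10$ and $\varepsilon\le\tau^{-40}$, every such method needs $\Omega(\tau\log^2(1/\varepsilon)/\log\tau)$ subproblem solves in the worst case to reach residual $\varepsilon$, even on linear programs. A restarted ADMM needs $O(\tau\log^2(1/\varepsilon))$, so the bound is sharp up to a factor $O(\log\tau)$. In the same setting, a method limited to $m$ distinct penalties needs at least $\varepsilon^{-1/(80m)}$ solves.

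**Key words.** alternating direction method of multipliers, quadratic program, error bound, lower complexity bound, penalty parameter, rational approximation

**AMS subject classifications.** 90C20, 90C25, 90C60, 41A20

## 1. Introduction

ADMM, introduced in [8, 9], is a standard solver for the convex quadratic program

$$\min\Big\{\tfrac12x^TQx+q^Tx+\tfrac12y^TRy+r^Ty\Big\}\quad\text{s.t. } Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y. \tag{1.1}$$

Here $Q$ and $R$ are symmetric positive semidefinite, $\mathcal X$ and $\mathcal Y$ are polyhedra, and $b\in\mathbb R^l$. We assume that (1.1) has a solution. Let $f(x)$ and $g(y)$ be the two parts of the objective, set to $+\infty$ outside $\mathcal X$ and $\mathcal Y$. With a penalty $\beta>0$, the iteration is

$$\begin{cases}x^{k+1}\in\arg\min_x\{f(x)-x^TA^T\lambda^k+\frac\beta2\|Ax+By^k-b\|^2\},\\ y^{k+1}\in\arg\min_y\{g(y)-y^TB^T\lambda^k+\frac\beta2\|Ax^{k+1}+By-b\|^2\},\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).\end{cases}\tag{1.2}$$

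Han and Yuan [11] used the error bound of Luo and Tseng [20] to prove local linear convergence of (1.2) and of its relaxed form [6]; see also [2]. Extensions to conic problems appear in [5, 10, 15].

An error bound has a constant $\tau$ and a radius of validity. By Robinson's theorem [23], $\tau$ can be chosen independently of the vectors in (1.1). The radius depends on those vectors and can be arbitrarily small. Accordingly, the known global linear rates for ADMM [29] and for restarted primal-dual methods [1, 19] depend on all the data. The slow phase that precedes local convergence is studied in [4, 16].

For explicitly given linear programs, Cole, Hertrich, Tao, and Végh [3] obtained a first-order method whose iteration count is polynomial in the dimensions and in a matrix condition number, and cubic in $\log(1/\varepsilon)$. The lower bounds under error-bound assumptions that we know of, such as those in [1, 19], are linear in $\log(1/\varepsilon)$. They leave open whether some combination of penalty updates, extrapolation, and restarts converges linearly from the first iteration, at a rate depending only on $\tau$.

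In this paper we show that this is impossible for deterministic methods that access (1.1) only through the two subproblems in (1.2). Let $N(\tau,\varepsilon)$ be the least worst-case number of subproblem solves needed to reach residual $\varepsilon$. The worst case is over problems of all dimensions with local error-bound constant $\tau$ and with primal and dual solutions of norm at most one. For $\tau\ge10$ and $\varepsilon\le\tau^{-40}$, we prove

$$\frac{\tau\log^2(1/\varepsilon)}{1800\log\tau}\ \le\ N(\tau,\varepsilon)\ \le\ 40\,\tau\big(\lceil\log_2(1/\varepsilon)\rceil+1\big)^2. \tag{1.3}$$

The lower bound is our main result. Within this model, our results give the following picture.

- For fixed $\tau\ge10$, the best guaranteed residual after $N$ solves is $\exp(-\Theta(\sqrt N))$.
- An iteration count polylogarithmic in $1/\varepsilon$ requires penalties as small as a positive power of $\varepsilon$ and as large as a negative power. In contrast, the local analysis in [11, Remark 3.1] favors moderate penalties.
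- For fixed $\tau\ge10$ and a fixed number $m\ge3$ of distinct penalties, the complexity is $\varepsilon^{-\Theta(1/m)}$ as $\varepsilon\to0$. This matters because a new penalty often requires a new matrix factorization.

Products of two logarithms are familiar from the choice of alternating direction implicit (ADI) parameters for commuting matrices [26], and root-exponential rates from rational approximation [22]. In ADI theory, however, the second logarithm comes from a large condition number, whereas $\tau$ stays bounded here. Our proof uses a Bernstein–Walsh argument [27] and the rotation argument of Nemirovsky [21]. Its new ingredient is a family of $2\times2$ problems that forces $\Omega(\tau\log(1/\varepsilon))$ work at each of many penalty scales, and that a method cannot distinguish from linear programs with constant $\tau$.

Section 2 defines the problems and methods. We prove the lower bound in section 3 and the upper bound in section 4, and conclude in section 5.

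## 2. Preliminaries

Norms are Euclidean, and $\log$ is the natural logarithm.

### 2.1. The two subproblems

Define

$$\mathcal F=\{(Ax-b,\mu): A^T\mu\in\partial f(x)\},\qquad \mathcal G=\{(By,\lambda):B^T\lambda\in\partial g(y)\}.$$

Both are monotone subsets of $\mathbb R^l\times\mathbb R^l$. A *state* is a point $w=(u,\mu,v,\lambda)\in\mathcal F\times\mathcal G$. Its primal and dual residuals are

$$p(w)=u+v,\qquad d(w)=\mu-\lambda.$$

Both vanish exactly when $w$ comes from a KKT point of (1.1).

A *call* to $\mathcal F$ takes $\beta>0$ and $z\in\mathbb R^l$. Its *answer* is the pair $(u,\mu)\in\mathcal F$ with $\mu+\beta u=z$. This pair is obtained by minimizing

$$f(x)-z^TAx+\tfrac\beta2\|Ax-b\|^2.$$

The function is bounded below because (1.1) has a KKT point, so it has a minimizer by the Frank–Wolfe theorem [7]. Monotonicity makes the answer unique. Likewise, a call to $\mathcal G$ returns $(v,\lambda)\in\mathcal G$ with $\lambda+\beta v=z$.

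One iteration of (1.2) consists of two calls. The resulting state has the usual residuals $Ax^{k+1}+By^{k+1}-b$ and $\beta B(y^{k+1}-y^k)$.

### 2.2. An error bound

Let $\Omega(p,d)$ be the set of pairs $(v,\lambda)$ belonging to states with residuals $(p,d)$. Such states are the KKT points of (1.1) with $b$ replaced by $b+p$ and $q$ by $q-A^Td$. Hence

$$\Omega(p,d)=V(p,d)\times\Lambda(p,d),$$

where $V$ is the set of optimal values of $By$ and $\Lambda$ is the set of multipliers of the perturbed problem.

**Definition 2.1.** A number $\tau\ge1$ is a *local error-bound constant* of (1.1) if, for each $(p,d)$ with $\Omega(p,d)\neq\emptyset$, there is $\delta>0$ such that

$$\operatorname{dist}\big((v',\lambda'),\Omega(p,d)\big)\le\tau\|(p'-p,d'-d)\| \tag{2.1}$$

whenever $(v',\lambda')\in\Omega(p',d')$ and $\|(p'-p,d'-d)\|\le\delta$.

The class $\mathcal P(\tau)$ consists of the problems (1.1), of any dimension, that have this constant and have a point $(v^*,\lambda^*)\in\Omega(0,0)$ with $\|v^*\|,\|\lambda^*\|\le1$.

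Robinson [23] proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point, with one common constant. Thus every problem (1.1) has a finite $\tau$ that depends only on $Q,R,A,B$ and the matrices describing $\mathcal X,\mathcal Y$.

*Remark* 2.1. Inequality (2.1) is the counterpart, in the variables and residuals of ADMM, of the error bound used in [11]. For example, take $\beta=1$ and $z^k=\lambda^k+By^k$. The state formed from $x^{k+1}$ and $y^k$ has $p=-d=z^k-z^{k+1}$. Once this vector is small, $z^k$ is within $2\tau\|z^k-z^{k+1}\|$ of the fixed-point set. Firm nonexpansiveness then reduces the squared distance by the factor $1-1/(4\tau^2)$ in each iteration.

### 2.3. The class of methods

A *method* is a deterministic rule that chooses each call, including $\beta$ and $z$, from $l,\tau,\varepsilon$ and the previous answers. It *reaches accuracy $\varepsilon$ in $N$ calls* if two of its first $N$ answers form a state with $\|p\|,\|d\|\le\varepsilon$. A state computed in any other way can be reproduced by two further calls.

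Computation between calls is unrestricted. The model therefore includes relaxation [6], self-adaptive penalties [12], anchoring [25], Anderson acceleration, and restarts, when these are driven by the answers. It excludes matrix-valued penalties and direct inspection of the data.

## 3. A lower bound for ADMM-type methods

We first analyze a badly conditioned quadratic model. We then replace it by a linear program in $\mathcal P(\tau)$ that gives the same answers.

Throughout this section, $\tau\ge10$, $0<\varepsilon\le\tau^{-40}$, and $N\ge1$. Put

$$\sigma=\tau-2,\quad L=\log\frac1\varepsilon,\quad J=\Big\lfloor\frac{L}{40\log\sigma}\Big\rfloor\ge1,\quad H=\sigma^{2J},\quad n=N+1.$$

The following weight measures how useful a penalty $\beta$ is at a scale $h>0$:

$$\omega(\beta,h)=\Big(1+\frac{\beta/h+h/\beta}{\sigma}\Big)^{-1/2}.$$

### 3.1. A quadratic model

Let $\mathcal I=[2/\sigma,\sigma n^2]$. Choose an equally spaced grid $\Gamma\subset\mathcal I$ that contains both endpoints and has spacing at most $1/(4n^3)$, with $|\Gamma|\le5\sigma n^5$. For $\zeta\in\mathcal I$, define

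$$s(\zeta)=\sqrt{\zeta(\zeta+\sigma)-1}\ge1,\qquad D(\zeta)=\begin{pmatrix}\zeta&s(\zeta)\\ s(\zeta)&\zeta+\sigma\end{pmatrix}.$$

The matrix $D(\zeta)$ is positive definite and has determinant one.

The model has one two-dimensional block for each pair $(h,\zeta)$ with $\zeta\in\Gamma$ and $h=\sigma^{2j}$, $j=-J,\dots,J$. On this block the two graphs are

$$\mathcal F:\ \mu=hD(\zeta)u,\qquad\qquad \mathcal G:\ v_2=0,\ \lambda_1=\gamma. \tag{3.1}$$

Here $\gamma=1/(\sigma H\sqrt M)$, and $M\le15J\sigma n^5$ is the number of blocks. Let $\mathcal E=\mathbb R^{2M}$ be the orthogonal sum of the blocks. The KKT point has blocks

$$u^*=-v^*=\Big(\frac{\gamma}{h\zeta},0\Big),\qquad \mu^*=\lambda^*=\gamma\Big(1,\frac{s(\zeta)}\zeta\Big).$$

Their norms are at most $\gamma\sigma H/2$ and $\gamma\sqrt{2+\sigma^2/2}\le\gamma\sigma$, respectively. Hence $\|v^*\|,\|\lambda^*\|\le1$ in $\mathcal E$.

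The first lemma describes what can be generated by calls and linear combinations.

**Lemma 3.1.** *Let $S_0=\{0\}$. For $t=1,\dots,N$, make a call $(\beta_t,z_t)$ to either graph of (3.1), with $z_t\in S_{t-1}$. Let $S_t$ be spanned by $S_{t-1}$ and both members of the answer. Fix a scale $h$ and put*

$$\pi_t=\tfrac12(\sigma+\beta_t/h+h/\beta_t). \tag{3.2}$$

*Then, for each $u\in S_N$, there is a real polynomial $P_1$ of degree at most $N$ such that the first entry of $u$ in block $(h,\zeta)$ equals $P_1(\zeta)/\prod_{t=1}^N(\zeta+\pi_t)$ for all $\zeta\in\Gamma$.*

*Proof.* Let $\mathcal R_t$ be the space of vectors whose blocks at scale $h$ have the form

$$\frac{\big(P_1(\zeta),\ s(\zeta)P_2(\zeta)\big)}{\prod_{k\le t}(\zeta+\pi_k)},\qquad \deg P_1\le t,\quad\deg P_2\le t-1,$$

with $P_2=0$ when $t=0$. These spaces increase with $t$ and contain the vector all of whose blocks are $(1,0)$. We show by induction that $S_t\subset\mathcal R_t$.

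Let $z\in\mathcal R_{t-1}$ and $\beta=\beta_t$. A call to $\mathcal G$ returns the blocks $v=((z_1-\gamma)/\beta,0)$, so $v\in\mathcal R_{t-1}$. A call to $\mathcal F$ returns the blocks

$$u=(hD(\zeta)+\beta I)^{-1}z=\frac1{2\beta h(\zeta+\pi_t)}\begin{pmatrix}h(\zeta+\sigma)+\beta&-hs(\zeta)\\-hs(\zeta)&h\zeta+\beta\end{pmatrix}z.$$

Up to a constant factor, the new polynomials are

$$(h(\zeta+\sigma)+\beta)P_1-hs^2P_2\qquad\text{and}\qquad -hP_1+(h\zeta+\beta)P_2.$$

Since $s^2$ is a quadratic polynomial, their degrees are at most $t$ and $t-1$. In both cases the second member of the answer is a linear combination of the first and $z$. ∎

The solution $\gamma/(h\zeta)$ has a pole at $\zeta=0$, at distance $2/\sigma$ from $\mathcal I$. The poles $-\pi_t$ all lie to the left of $-\sigma/2$, and they move farther away when $\beta_t$ does not match $h$. The next lemma quantifies the effect.

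**Lemma 3.2.** *Let $\rho(\zeta)=P(\zeta)/\prod_{t=1}^N(\zeta+\pi_t)$, where $\pi_t$ is given by (3.2), $P$ is a real polynomial of degree at most $n$, and $\rho(0)=1$. Then*

$$\max_{\Gamma}|\rho|\ge\frac1{15}\exp\Big(-\frac6\sigma\sum_{t=1}^N\omega(\beta_t,h)\Big). \tag{3.3}$$

*Proof.* Write $\mathcal I=[\zeta_0,\zeta_1]$. The function

$$\Theta(\zeta)=\sqrt{\frac{\zeta_0-\zeta}{\zeta_1-\zeta}}$$

maps the complement of $\mathcal I$ in the Riemann sphere conformally onto the right half-plane. Set $\Theta_t=\Theta(-\pi_t)>0$ for $t\le N$, and $\Theta_n=\Theta(\infty)=1$. The product

$$\mathcal B(\zeta)=\prod_{t=1}^n\frac{\Theta_t-\Theta(\zeta)}{\Theta_t+\Theta(\zeta)}$$

has modulus at most one. Its zeros cancel all poles of $\rho$, including the possible simple pole at infinity. The maximum principle applied to $\rho\mathcal B$ gives

$$\max_{\mathcal I}|\rho|\ge|\mathcal B(0)|=\prod_{t=1}^n\frac{1-\theta_t}{1+\theta_t},\qquad\theta_t:=\frac{\Theta(0)}{\Theta_t}.$$

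We have $\theta_n=\sqrt2/(\sigma n)$. For $t\le N$,

$$\theta_t^2=\frac{\zeta_0(\zeta_1+\pi_t)}{\zeta_1(\zeta_0+\pi_t)}\le\frac{\zeta_0}{\pi_t}+\frac{\zeta_0}{\zeta_1},\qquad\text{so}\qquad\theta_t\le\frac2\sigma\omega(\beta_t,h)+\frac{\sqrt2}{\sigma n}\le\frac12.$$

Since $(1-\theta)/(1+\theta)\ge e^{-3\theta}$ on $[0,\frac12]$ and $3\sqrt2/\sigma<1$, we obtain

$$\max_{\mathcal I}|\rho|\ge e^{-1}\exp\Big(-\frac6\sigma\sum_{t=1}^N\omega(\beta_t,h)\Big).$$

It remains to pass to the grid. Take a subinterval $\mathcal I'\subset\mathcal I$ of length $1/n$ that contains a maximizer of $|\rho|$. On $\mathcal I'$, the denominator of $\rho$ varies by a factor at most $(1+1/n)^N\le e$. Markov's inequality for polynomials gives $\max_{\mathcal I'}|P'|\le2n^3\max_{\mathcal I'}|P|$. Hence $|P|\ge\frac12\max_{\mathcal I'}|P|$ at some point of $\Gamma\cap\mathcal I'$. Thus $\max_\Gamma|\rho|\ge(2e)^{-1}\max_{\mathcal I}|\rho|$, and (3.3) follows from $2e^2<15$. ∎

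### 3.2. Linear programs with a bounded error-bound constant

The error-bound constant of (3.1) grows with $H$. This growth disappears when the quadratic is replaced by a piecewise linear function that is separable in the same eigenbasis.

**Lemma 3.3.** *Let $o_1,o_2$ be orthonormal eigenvectors of $D(\zeta)$, where $\zeta\in\mathcal I$. Let $\varphi_1,\varphi_2$ be maxima of finitely many affine functions on $\mathbb R$. Replace $\mathcal F$ in block $(h,\zeta)$ by the subdifferential graph of $\varphi_1(o_1^Tu)+\varphi_2(o_2^Tu)$. Then $\tau=\sigma+2$ is a local error-bound constant of this block.*

*Proof.* The product of the two entries of $o_i$ has modulus $s/\sqrt{\sigma^2+4s^2}$. Since $s\ge1$, every entry of $o_1$ and $o_2$ has modulus at least $1/(\sigma+1)$.

By a *box* we mean a product of two closed intervals in the coordinates $o_1^Tu,o_2^Tu$. The intervals may be unbounded or single points. We claim that if $u'$ and $\tilde u$ lie in a box and $k\in\{1,2\}$, then the box contains a point $u$ with

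$$u_k=\tilde u_k,\qquad\|u-u'\|\le(\sigma+1)|\tilde u_k-u'_k|. \tag{3.4}$$

Suppose, by symmetry, that $\tilde u_k>u'_k$. Starting from $u'$, move toward $\tilde u$ only those eigencoordinates whose motion increases the $k$th entry. Stop when that entry reaches $\tilde u_k$. Each unit of motion increases it by at least $1/(\sigma+1)$, which proves (3.4).

The graph of $\partial\varphi_i$ consists of finitely many horizontal and vertical pieces. Thus $\mathcal F$ is a finite union of pieces $C\times C'$, where $C$ and $C'$ are boxes. Moreover, $(v,\lambda)\in\Omega(p,d)$ exactly when $(u,\mu)=(p-v,\lambda+d)$ satisfies

$$(u,\mu)\in\mathcal F,\qquad(u_2,\mu_1)=(p_2,\gamma+d_1). \tag{3.5}$$

The image of each piece under $(u,\mu)\mapsto(u_2,\mu_1)$ is closed. Given $(p,d)$, choose $\delta>0$ smaller than the distance from $(p_2,\gamma+d_1)$ to every such image that does not contain it.

Let $(u',\mu')$ satisfy (3.5) for $(p',d')$, with $\Delta:=\|(p'-p,d'-d)\|\le\delta$. A piece containing $(u',\mu')$ then also contains a solution of (3.5) for $(p,d)$. Applying (3.4) to its two boxes gives such a solution within distance $(\sigma+1)\Delta$ of $(u',\mu')$. Passing to the variables $(v,\lambda)$ adds at most $\Delta$. ∎

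### 3.3. The main result

We can now show that a successful method must do a full share of work at every scale.

**Theorem 3.1.** *Let $\tau\ge10$, $\varepsilon\le\tau^{-40}$, and $N+1\le\varepsilon^{-1/20}$. For every method there is a problem in $\mathcal P(\tau)$, with $Q=R=0$ and $B=I$, that has the following property. If the method reaches accuracy $\varepsilon$ in $N$ calls, using penalties $\beta_1,\dots,\beta_N$, then*

$$\sum_{t=1}^N\omega(\beta_t,\sigma^{2j})\ge\frac{\sigma L}{12}\qquad\text{for every } j=-J,\dots,J. \tag{3.6}$$

*The numbers of variables and constraints are polynomial in $\tau$, $L$, and $N$.*

*Proof.* *Step 1: choosing the coordinates.* Enlarge the model to $\mathbb R^l=\mathcal E\oplus\mathbb R^n$. On the additional coordinates, with basis $e_1,\dots,e_n$, let $\mathcal F$ be given by $\mu=0$ and $\mathcal G$ by $v=0$. There the answers are $(z/\beta,0)$ and $(0,z)$, and $\Omega(p,d)=\{(0,-d)\}$.

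We answer the calls while constructing an orthogonal map $U$ of $\mathbb R^l$. Before call $t$, it is a linear isometry defined on $S_{t-1}\oplus\operatorname{span}\{e_1,\dots,e_{t-1}\}$, where $S_{t-1}\subset\mathcal E$ and $S_0=\{0\}$.

Let the method submit $(\beta_t,z_t)$. Define $Ue_t$ to be a unit vector orthogonal to the current range, chosen so that the enlarged range contains $z_t$. The $\mathcal E$-part of $U^{-1}z_t$ then lies in $S_{t-1}$. Compute the model's answer to $(\beta_t,U^{-1}z_t)$, and let $S_t$ be spanned by $S_{t-1}$ and the $\mathcal E$-parts of its two members. Both members lie in $S_t\oplus\operatorname{span}\{e_1,\dots,e_t\}$. Extend $U$ isometrically to this space and return their images.

After $N$ calls, extend $U$ to an orthogonal map. All answers are correct for the model rotated by $U$, and the spaces $S_t$ are as in Lemma 3.1. Rotation preserves norms and error-bound constants, so we continue in the coordinates of the model.

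*Step 2: passing to a linear program.* In the eigencoordinates $\xi_1,\dots,\xi_{2M}$ of the blocks, $\mathcal F$ is the gradient graph of $\sum_i\kappa_i\xi_i^2/2$, with $\kappa_i>0$. Let $T_i$ consist of the $i$th eigencoordinates of $u^*$ and of all vectors $u$ returned by $\mathcal F$. Replace $\kappa_i\xi^2/2$ by

$$\varphi_i(\xi)=\max_{a\in T_i}\big(\kappa_ia\xi-\tfrac12\kappa_ia^2\big).$$

For $a\in T_i$ we have $\kappa_ia\in\partial\varphi_i(a)$. Hence the new graph contains $(u^*,\mu^*)$ and every answer given by $\mathcal F$. Answers are unique and the method is deterministic, so its first $N$ calls and answers are unchanged.

The new problem is a linear program of the form (1.1). Take $x=(u,\eta)$, $Ax=u$, $B=I$, $b=0$, and

$$q^Tx=\sum_i\eta_i,\qquad\mathcal X=\{(u,\eta):\eta_i\ge\varphi_i(\xi_i(u))\ \text{for all } i\}.$$

Let $\mathcal Y$ be the subspace spanned by the first coordinates of the blocks, and let $r$ equal $\gamma$ on those coordinates and zero elsewhere. Inequality (2.1) passes to finite orthogonal sums. By Lemma 3.3 and the bounds on $v^*,\lambda^*$, this problem belongs to $\mathcal P(\tau)$. Its size is as claimed.

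*Step 3: estimating the residual.* Suppose that two answers form a state $(u,\mu,v,\lambda)$ with $\|p\|,\|d\|\le\varepsilon$. These answers also satisfy (3.1). Fix $h=\sigma^{2j}$, take the polynomial $P_1$ that Lemma 3.1 gives for $u$, and set

$$\rho(\zeta)=1-\frac{h\zeta P_1(\zeta)}{\gamma\prod_{t=1}^N(\zeta+\pi_t)}.$$

This function satisfies the hypotheses of Lemma 3.2. In block $(h,\zeta)$ we have $u_2=p_2$ and $h\zeta u_1+hsu_2=\gamma+d_1$. Since $s\le\zeta+\sigma/2$,

$$\gamma|\rho(\zeta)|=|hsp_2-d_1|\le(1+hs)\varepsilon\le2H\sigma n^2\varepsilon\qquad(\zeta\in\Gamma). \tag{3.7}$$

Also $1/\gamma\le4H\sigma^{3/2}J^{1/2}n^{5/2}$. Combining (3.3) and (3.7) gives

$$\exp\Big(-\frac6\sigma\sum_{t=1}^N\omega(\beta_t,h)\Big)\le120\,\sigma^{4J+5/2}J^{1/2}n^{9/2}\varepsilon\le\sigma^{10J}n^5\varepsilon\le\varepsilon^{1/2}.$$

The second inequality uses $120\le\sigma^{5/2}$, $J^{1/2}\le\sigma^J$, and $J\ge1$. The third uses $\sigma^{10J}\le\varepsilon^{-1/4}$ and $n^5\le\varepsilon^{-1/4}$. Taking logarithms proves (3.6). ∎

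One penalty contributes appreciably to only a few of the sums in (3.6). This yields the main result.

**Theorem 3.2.** *Let $\tau\ge10$ and $0<\varepsilon\le\tau^{-40}$. Suppose that a method, in the sense of section 2.3, reaches accuracy $\varepsilon$ in $N$ calls on every linear program in $\mathcal P(\tau)$. Then the following hold.*

1. *$N\ge\dfrac{\tau\log^2(1/\varepsilon)}{1800\log\tau}$.*
2. *If, for some $K\ge1$, the method uses only penalties at most $K$, or only penalties at least $1/K$, then $N\ge K^{-1/2}\varepsilon^{-1/80}$.*
3. *If the method uses at most $m$ distinct penalties in each run, possibly chosen adaptively, then $N\ge\varepsilon^{-1/(80m)}$.*

*Proof.* Suppose first that $N+1>\varepsilon^{-1/20}$. With $\vartheta=L/40\ge\log\sigma$,

$$N>e^{2\vartheta}-1\ge\sigma(e^\vartheta-1)\ge\max\{\sigma\vartheta^2,e^\vartheta\}.$$

Since $\sigma\ge4\tau/5$ and $\log\tau>2$, all three assertions follow.

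Otherwise Theorem 3.1 applies. Write $\beta_t=\sigma^{2j_t}$ with $j_t\in\mathbb R$. Then

$$\omega(\beta_t,\sigma^{2j})\le\min\{1,\sigma^{1/2-|j-j_t|}\},\qquad 2J\ge\frac{L}{40\log\sigma}. \tag{3.8}$$

For assertion 1, (3.8) gives

$$\sum_{j\in\mathbb Z}\omega(\beta_t,\sigma^{2j})\le2+\frac{2\sqrt\sigma}{\sigma-1}\le3.$$

Summing (3.6) over $j$ yields $3N\ge(2J+1)\sigma L/12$. Hence

$$N\ge\frac{\sigma L^2}{1440\log\sigma}\ge\frac{\tau L^2}{1800\log\tau}.$$

For assertion 2, take $j=J$ in the first case and $j=-J$ in the second. Each term of (3.6) is then at most $\sqrt{\sigma K}\,\sigma^{-J}$. Since $L\ge12$, we get $N\ge K^{-1/2}\sigma^J\ge K^{-1/2}\varepsilon^{-1/80}$.

For assertion 3, put $\Delta=(2J+1)/(2m)-1/2$. Some integer $j\in[-J,J]$ satisfies $|j-j_t|\ge\Delta$ for all $t$. This is clear if $\Delta\le0$. If $\Delta>0$, it holds because $m$ open intervals of length $2\Delta$ contain fewer than $m(2\Delta+1)=2J+1$ integers. For this $j$, (3.6) and (3.8) give

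$$N\ge\frac L{12}\,\sigma^{(2J+1)/(2m)}\ge\varepsilon^{-1/(80m)}.\qquad∎$$

*Remark* 3.1. The bounds do not depend on requiring an accurate multiplier. They also hold if, after $N$ calls, the method need only output $\bar u=Ax-b$ for some $x\in\mathcal X$, $y\in\mathcal Y$ whose constraint violation and objective excess are at most $\varepsilon^4$.

To see this, use $e_n$ in Step 1 to place the $\mathcal E$-part of $\bar u$ in $S_N$. In Step 2, add its eigencoordinates to the sets $T_i$. The piecewise linear and quadratic objectives then agree at both $\bar u$ and $u^*$. The objective excess is therefore at least

$$\lambda^{*T}(\bar u+By)+\tfrac12\sum_{\text{blocks}}h(\bar u-u^*)^TD(\zeta)(\bar u-u^*).$$

So each summand is at most $4\varepsilon^4$. Since $(D(\zeta)^{-1})_{11}=\zeta+\sigma$, the function $\rho$ built from $\bar u$ satisfies

$$\gamma|\rho(\zeta)|=h\zeta|\bar u_1-u_1^*|\le2\zeta\sqrt{h(\zeta+\sigma)}\,\varepsilon^2\le2H\sigma n^2\varepsilon,$$

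where we used $2\sigma\le H$ and $n\varepsilon\le1$. This is the bound (3.7), and the rest of the proof is unchanged.

## 4. Sharpness of the lower bound

We now prove the upper bound in (1.3). The first step is to show that (2.1) becomes global when only one of $p,d$ varies and only the corresponding variable is measured. Lipschitz dependence of the solutions of a quadratic program on its right-hand side is known [17], as is the passage from local to global constants [24]. We include a proof because we need the particular constant $\tau$.

**Lemma 4.1.** *Let $\tau$ be a local error-bound constant of (1.1). If $(v,\lambda)\in\Omega(p,d)$ and $(v',\lambda')\in\Omega(p',d')$, then there is $(\bar v,\bar\lambda)\in\Omega(p',d)$ with*

$$\|\bar v-v\|\le\tau\|p'-p\|,\qquad\|\bar\lambda-\lambda'\|\le\tau\|d'-d\|.$$

*Proof.* Write the perturbed problem, with $\xi=(x,y)$, as

$$\min\{\tfrac12\xi^TW\xi+c(d)^T\xi:\ C\xi=b+p,\ E\xi\ge e\},$$

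where $c(d)$ is affine in $d$. Let $\mathcal D_1$ be the set of $p$ for which this problem is feasible. Let $\mathcal D_2$ be the set of $d$ for which

$$W\xi+c(d)=C^T\lambda+E^T\nu,\qquad\nu\ge0, \tag{4.1}$$

has a solution. Both sets are convex. By convexity of the objective, any solution of (4.1) bounds it below on the feasible set. The Frank–Wolfe theorem thus shows that $\Omega(p,d)\ne\emptyset$ exactly on $\mathcal D_1\times\mathcal D_2$.

We treat both estimates together. For $t\in[0,1]$, define either

$$\psi(t)=\operatorname{dist}\big(v,V(p+t(p'-p),d)\big),\qquad\Delta=\|p'-p\|,$$

or

$$\psi(t)=\operatorname{dist}\big(\lambda',\Lambda(p',d'+t(d-d'))\big),\qquad\Delta=\|d'-d\|.$$

Then $\psi(0)=0$. Since $\Omega$ is a product of closed sets, it suffices to prove $\psi(1)\le\tau\Delta$. By (2.1), for each $t_0$ and all $t$ near $t_0$,

$$\psi(t_0)\le\psi(t)+\tau\Delta|t-t_0|. \tag{4.2}$$

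We next show that, for $t_0<1$,

$$\limsup_{t\downarrow t_0}\psi(t)\le\psi(t_0). \tag{4.3}$$

The tuples $(t,\xi,\lambda,\nu)$ satisfying the KKT conditions form a finite union of polyhedra. One of them contains points with $t\downarrow t_0$. Its projection on the $t$-axis is closed, so it contains an affine path $(t,\xi_t,\lambda_t,\nu_t)$ on an interval $[t_0,t_1]$ with $t_1>t_0$.

In the first case, the solutions at $t$ are the feasible $\xi$ with

$$W\xi=W\xi_t,\qquad c(d)^T\xi=c(d)^T\xi_t.$$

In the second case, the multipliers at $t$ are the pairs $(\lambda,\nu)$ that satisfy (4.1), with $\xi=\xi_t$ and the current value of $d$, together with

$$(b+p')^T\lambda+e^T\nu=(b+p')^T\lambda_t+e^T\nu_t.$$

Given (4.1), this last equation is equivalent to complementarity.

In both cases we have a consistent linear system with a fixed matrix and a right-hand side continuous in $t$. Hoffman's bound [14] says that the distance to its solution set is at most a fixed multiple of the constraint violation. Every solution at $t_0$ is therefore a limit of solutions as $t\downarrow t_0$, which proves (4.3).

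Finally, consider the set of $t$ with $\psi(1)\le\psi(t)+\tau\Delta(1-t)$. It contains $1$. It contains its infimum by (4.3), and this infimum is zero by (4.2). ∎

The inner routine is ADMM with relaxation factor two and Halpern anchoring, as in [25], applied to a perturbed problem. Fix $\beta$, target residuals $(\hat p,\hat d)$, and a starting vector $z^0$. For $k=0,1,\dots$, compute

$$\begin{cases}(v^k,\lambda^k)=\text{answer of }\mathcal G\text{ to }(\beta,z^k),\\(u^k,\mu^k)=\text{answer of }\mathcal F\text{ to }\big(\beta,\ \lambda^k+\hat d+\beta(\hat p-v^k)\big),\\ z^{k+1}=\frac1{k+2}z^0+\frac{k+1}{k+2}\big(z^k-2\beta(u^k+v^k-\hat p)\big).\end{cases}\tag{4.4}$$

**Lemma 4.2.** *For every $(\bar v,\bar\lambda)\in\Omega(\hat p,\hat d)$, the states $w^k=(u^k,\mu^k,v^k,\lambda^k)$ satisfy*

$$\beta\|p(w^k)-\hat p\|=\|d(w^k)-\hat d\|\le\frac{\|z^0-\bar\lambda-\beta\bar v\|}{k+1}.$$

*Proof.* The second call gives $d(w^k)-\hat d=-\beta(p(w^k)-\hat p)$. Let $T(z)=z-2\beta(u+v-\hat p)$, where $u,v$ come from the two calls made from $z$. Then $\bar z=\bar\lambda+\beta\bar v$ is a fixed point of $T$.

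For two inputs, let $\Delta$ denote differences. We have $\Delta\mu+\beta\Delta u=\Delta\lambda-\beta\Delta v$ and $\Delta T=\Delta\mu-\beta\Delta u$. Monotonicity gives

$$\|\Delta T\|\le\|\Delta\mu+\beta\Delta u\|=\|\Delta\lambda-\beta\Delta v\|\le\|\Delta\lambda+\beta\Delta v\|=\|\Delta z\|.$$

For a nonexpansive $T$ and the weights in (4.4), Lieder [18] proved that $\|z^k-T(z^k)\|\le2\|z^0-\bar z\|/(k+1)$. This is the assertion. ∎

The outer scheme follows the proximity-and-scaling principle of [3, 13], with separate primal and dual scales. Fix $K\ge2$ and an integer $n\ge1$, and put $a_{ij}=K^{j-2i}$. Set $w^{-1,j}=w^{i,-1}=0$, with zero residuals; these placeholders need not be states.

For $0\le i,j\le n$, in order of increasing $i+j$, run (4.4) with

$$\beta=K^{3(i-j)},\quad\hat p=p(w^{i,j-1}),\quad\hat d=d(w^{i-1,j}),\quad z^0=\lambda^{i,j-1}+\beta v^{i-1,j}. \tag{4.5}$$

Let $w^{ij}$ be the first state of this run with $\|p\|\le a_{ij}$ and $\|d\|\le a_{ji}$. The method does not need to know $\tau$.

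**Theorem 4.1.** *On every problem in $\mathcal P(\tau)$, the method (4.4)–(4.5) reaches accuracy $K^{-n}$ in at most $10\tau K^2(n+1)^2$ calls, using $2n+1$ distinct penalties.*

*Proof.* Consider run $(i,j)$ and write $a=a_{ij}$, so that $a_{ji}=\beta a$. The earlier stopping tests give

$$\|\hat p\|\le a/K,\quad\|\hat d\|\le\beta a/K,\quad\|p(w^{i-1,j})\|\le K^2a,\quad\|d(w^{i,j-1})\|\le K^2\beta a.$$

If $i,j\ge1$, apply Lemma 4.1 to $w^{i-1,j}$ and $w^{i,j-1}$. It gives $(\bar v,\bar\lambda)\in\Omega(\hat p,\hat d)$ with

$$\|\bar v-v^{i-1,j}\|\le\tau(K^2+K^{-1})a,\qquad\|\bar\lambda-\lambda^{i,j-1}\|\le\tau(K^2+K^{-1})\beta a. \tag{4.6}$$

If $i=0$ or $j=0$, apply the lemma with $(v^*,\lambda^*)$ in place of each placeholder. For $i=0$ we have $a\ge1$ and $\|\bar v\|\le1+\tau a/K$. For $j=0$ we have $\beta a\ge1$ and $\|\bar\lambda\|\le1+\tau\beta a/K$. So (4.6) holds in these cases too.

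By Lemma 4.2, once $k+1\ge4\tau(K^2+K^{-1})$ we have

$$\|p(w^k)-\hat p\|\le a/2,\qquad\|d(w^k)-\hat d\|\le\beta a/2.$$

The stopping test then holds. Each run thus takes at most $5\tau K^2$ iterations of two calls. There are $(n+1)^2$ runs, and $a_{nn}=K^{-n}$. ∎

Taking $K=2$ and $n=\lceil\log_2(1/\varepsilon)\rceil$ completes the proof of (1.3). Taking $K=\max\{2,\varepsilon^{-1/n}\}$ shows that $2n+1$ penalties suffice to reach accuracy $\varepsilon$ in $40\tau(n+1)^2\varepsilon^{-2/n}$ calls. Hence the exponent in assertion 3 of Theorem 3.2 has the correct order in $m$.

*Remark* 4.1. Runs with the same value of $i+j$ are independent, so $O(\tau\log(1/\varepsilon))$ rounds suffice if calls may be made in parallel. Lower bounds for proximal oracles are often based on chains in which each round reveals a bounded number of new coordinates; see, e.g., [28]. An argument that only bounds the number of rounds therefore cannot prove assertion 1 of Theorem 3.2.

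## 5. Conclusions

For deterministic black-box methods with scalar penalties, and in unrestricted dimension, the constant behind the local linear rate of ADMM does not yield a global linear rate. For each fixed $\tau\ge10$, the global complexity on $\mathcal P(\tau)$ is $\Theta(\log^2(1/\varepsilon))$. Attaining it requires a growing number of penalties, including very small and very large ones.

Two questions remain open. The bounds in (1.3) differ by a factor of order $\log\tau$. Also, the linear program in Theorem 3.1 is constructed from the calls of the method, so our proof does not cover randomized methods.
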